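# The Limits of Adversary-Aware Differential Privacy Bounds When Guesses Can Be Checked

Claude

*Autonomous unpublished manuscript*

## Abstract

Swanberg et al. show that the number of independent secrets recovered from an $\varepsilon$-differentially private (DP) mechanism is dominated by a sum of independent Bernoulli variables. Their adversary never learns whether a guess was right, although passwords, one of their main examples, can be checked by logging in. We determine how far their bound extends under such feedback, for pure DP and independent secrets on finite domains. Let the guesses on each of $n$ targets cover prior mass at most $p$, and put $\lambda=e^\varepsilon p/(1-p)$.

For mechanisms that release a single output, the bound survives with no loss. For interactive mechanisms, we construct an example in which it fails, already with two guesses at three-valued secrets. We also prove a matching upper bound: as $n\to\infty$ and $p\to0$, the worst-case probability of recovering all $n$ secrets is $\exp(-(\ln n)^2/\lambda)+o(1)$, compared with $(1+1/\lambda)^{-n}$ for a single release. Total recovery therefore becomes possible at $\varepsilon=\ln(1/p)+2\ln\ln n+O(1)$ rather than $\ln(1/p)+\ln n+O(1)$, even though the bound on each individual's risk is unchanged.

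## 1 Introduction

Differential privacy [5] limits what an adversary can learn about one person. An organization that holds many secrets also needs to know how many of them can be lost at once. Swanberg et al. [1], building on one-run auditing [2], answer this question for independent secrets. If the adversary's guesses have prior success probability $p$ on each of $n$ targets, then against any $\varepsilon$-DP mechanism the number of successes is stochastically dominated by $\mathrm{Bin}(n,\beta(p))$, where

$$
\beta(p)=\frac{\lambda}{1+\lambda},\qquad \lambda=\frac{e^\varepsilon p}{1-p}. \tag{1}
$$

In their game, all guesses are submitted together. An adversary attacking passwords can instead try a password, see whether the login succeeds, and decide what to do next. A lockout rule limits the number of attempts on each account.

For a single target this feedback is useless, because every answer before the last is "no". With many targets, the mechanism's output can correlate the secrets, so a failed login on one account may reveal something about the others. It is then unclear whether the number of successes remains concentrated. We show that the answer depends on whether the mechanism can still be queried after the adversary starts checking guesses.

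| Setting | Reference | Fraction of targets recoverable with non-vanishing probability | $\lambda$ needed to recover all $n$ with probability $1/2$ |
|---|---|---|---|
| No feedback | [1, 2] | $\beta(p)$ | $\sim n/\ln 2$ |
| Feedback, single release | Theorem 3.1 | $\beta(p)$ | $\sim n/\ln 2$ |
| Feedback, interactive mechanism | Sections 3.3 and 3.4 | $1-(1-p)^{e^\varepsilon}$ | $\sim(\ln n)^2/\ln 2$ |

*Table 1: Worst-case thresholds over product priors and $\varepsilon$-DP mechanisms as $n\to\infty$. The third column fixes $p$ and $\varepsilon$. The last column takes $p\to0$.*

### 1.1 Our Contributions

**An Interactive Counterexample.** For every $\varepsilon>0$, we give an $\varepsilon$-DP interactive mechanism against which checked guesses recover $n\beta(p)+\Omega(n)$ secrets, with probability bounded away from zero (Theorem 3.2 and Corollary 3.4). It works for uniform secrets on $m$ values and any number of guesses $2\le k<m$.

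**Matching Upper Bounds.** Our mechanism is asymptotically the worst one. We find the exact fraction of targets above which success becomes exponentially unlikely (Corollary 3.4). For small $p$, we also find the limiting probability of near-total recovery, including the constant in the exponent (Theorem 3.5).

**No Loss for a Single Release.** If the mechanism releases one output, the pure DP bound of [1] holds for arbitrarily interleaved checked guesses (Theorem 3.1). Applying Bayes' rule one guess at a time gives a weaker bound, so our proof uses the polynomial method instead.

Appendix D discusses earlier work and the origins of our tools.

## 2 Background

All domains and message sets are finite, and all interactions have bounded length. Two datasets are *adjacent* if one is obtained from the other by replacing one record. We fix $\varepsilon>0$ and write $t=e^\varepsilon$.

A function $g\ge0$ on datasets is *$t$-smooth* if $g(x)\le t\,g(x')$ for all adjacent $x,x'$. Such a function is either positive everywhere or identically zero.

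An interactive mechanism holds a dataset $x$, keeps internal state, and answers queries. For a transcript $\tau=(q_1,a_1,\dots,q_r,a_r)$, its *likelihood* $g_\tau(x)$ is the probability that the mechanism answers $a_1,\dots,a_r$ when asked $q_1,\dots,q_r$.

**Definition 2.1 (Pure DP [5, 6]).** A mechanism is $\varepsilon$-DP if $g_\tau$ is $t$-smooth for every transcript $\tau$.

Equivalently, the view of every analyst is an $\varepsilon$-DP function of the dataset.

### 2.1 Threat Modeling

We add two dimensions to the threat models of [1]. **Feedback** specifies whether the adversary learns the outcome of each guess. **Mechanism Access** is either *one-shot* or *interactive*. A one-shot mechanism releases a single output and takes no queries. A DP-trained model is one-shot however often it is prompted, since prompting is post-processing. A query system that retains the raw data is interactive.

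## 3 Privacy Leakage with Checked Guesses

We first define the attack game, then treat one-shot and interactive mechanisms in turn. The proofs are in Appendices A–C.

### 3.1 Attack Game with Feedback

As in [1], a predicate $\ell_i(x_i,z)\in\{0,1\}$ says whether the guess $z$ counts as recovering the secret $x_i$. If it does, we say that $z$ *accepts* $x_i$. This covers both exact and approximate recovery.

> **Algorithm 1: Attack Game with Feedback**
>
> **Input:** Mechanism $\mathcal M$, adversary $\mathcal A$, priors $\mathcal D_i$, predicates $\ell_i$
>
> 1. Draw $X\sim\mathcal D_1\otimes\cdots\otimes\mathcal D_n$ and give it to $\mathcal M$. All targets start *live*.
> 2. $\mathcal A$ repeatedly does one of the following:
>    - queries $\mathcal M$ and receives its answer;
>    - submits a guess $z$ on a live target $i$ and receives $\ell_i(X_i,z)$. If this bit is 1, the target is *cracked* and is no longer live.
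> 3. Return the number $L$ of cracked targets.

The adversary has *baselines* $p_1,\dots,p_n\in(0,1)$ if, whatever replies it receives, the values accepted by its guesses on target $i$ have total $\mathcal D_i$-mass at most $p_i$. It has *baseline $p$* if every $p_i=p$. For example, $k$ exact guesses at a uniform secret on $m$ values give baseline $k/m$.

The mechanism does not observe the checks. It learns about them only through the adversary's queries, and it must be private whether or not those queries are truthful.

### 3.2 Bounding One-Shot Mechanisms

**Theorem 3.1.** *Let $\mathcal M$ be a one-shot $\varepsilon$-DP mechanism, and let $a$ be a possible output. Suppose that, given $a$, the adversary in Algorithm 1 has baselines $p_1,\dots,p_n$. Then for every $v$,*

$$
\Pr[L\ge v\mid \mathcal M(X)=a]\le\Pr\Big[\sum_{i=1}^n S_i\ge v\Big],
$$

*where the $S_i\sim\mathrm{Bernoulli}(\beta(p_i))$ are independent.*

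This is the bound of [1, Theorem 3.2], now for a stronger adversary. It is attained without feedback by subset selection [11]. For uniform secrets on $m$ values, release for each target a $k$-subset, giving weight $t$ to subsets that contain $x_i$ and weight 1 to the others. Guessing these subsets gives $L\sim\mathrm{Bin}(n,\beta(k/m))$.

The difficulty in the proof is that changing one secret can change every later guess. We encode each run of the adversary as a polynomial whose degree in variable $i$ counts the failed guesses on target $i$. We then move the likelihood from datasets to monomials while preserving its smoothness. On monomials, the attack is non-adaptive.

### 3.3 An Interactive Mechanism That Breaks the Bound

Let the secrets lie in $[m]$, and fix $1\le k<m$ and $1<s<t$. For $1\le j\le k$, define

$$
h_j=\frac{s}{m-j+s},\qquad f_j=\frac{m-j+s}{m-j+1},\qquad c_j=\frac{t-s}{t-s/f_j},
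$$

and let

$$
\theta_s=1-\prod_{j=1}^k\frac{m-j}{m-j+s}. \tag{2}
$$

We use (2) for $s=t$ as well. Note that $f_j>1$ and $0<c_j<1$.

> **Algorithm 2: Randomized Response with Retries**
>
> **Input:** Dataset $x\in[m]^n$. Set $I_0=[n]$ and $T_i=\emptyset$ for all $i$.
>
> For $j=1,\dots,k$:
>
> 1. Receive a set $I_j\subseteq I_{j-1}$ from the analyst.
> 2. Let $N=|\{i\in I_j:x_i\in T_i\}|$. With probability $1-c_jf_j^{-N}$, output $\bot$ and halt.
> 3. Independently for each $i\in I_j$, draw a hint $z_i\in[m]\setminus T_i$ with probability proportional to $s^{\mathbb I\{z_i=x_i\}}$. Release $z_i$ and add it to $T_i$.

**Theorem 3.2.** *Algorithm 2 is $\varepsilon$-DP. There is an adversary making at most $k$ checked exact guesses per target such that, for every $n$, every dataset and every $v$,*

$$
\Pr[L\ge v]\ \ge\ \exp\Big(-\frac{s}{t-s}\sum_{j=1}^k h_j\Big)\cdot\Pr[\mathrm{Bin}(n,\theta_s)\ge v].
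$$

The first factor does not depend on $n$. Step 2 is a noisy test that every earlier hint for the remaining targets was wrong. An analyst without feedback would keep many targets whose secrets had already been hinted, and would almost surely fail it. An adversary with feedback removes exactly those targets, so a single test earns it a new hint for all the others.

Theorem 3.2 does not contradict [1], whose game has no feedback. It shows that their bound cannot be extended to feedback and interaction together. Since the mechanism is pure DP, the same holds for their approximate DP and $f$-DP bounds, which include pure DP as a special case.

### 3.4 Bounding Interactive Mechanisms

**Theorem 3.3.** *Let $\mathcal M$ be an interactive $\varepsilon$-DP mechanism, and let the adversary in Algorithm 1 have baselines $p_1,\dots,p_n$.*

1. *Target $i$ is cracked with probability at most $\beta(p_i)$.*
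2. *$L$ is stochastically dominated by a sum of independent $\mathrm{Bernoulli}(1-(1-p_i)^t)$ variables. For uniform secrets on $m$ values and $k<m$ exact guesses per target, it is dominated by $\mathrm{Bin}(n,\theta_t)$.*

By the first part, no analysis of a single target or of $\mathbb E[L]$ can detect our attack. The attack works by correlating the successes. The second part shows that Algorithm 2 takes this as far as possible.

**Corollary 3.4.** *Fix $\varepsilon>0$ and $2\le k<m$, and consider uniform secrets on $m$ values with $k$ checked exact guesses per target. Then $\theta_t>\beta(k/m)$. As $n\to\infty$, the supremum of $\Pr[L\ge\theta n]$ over adversaries and interactive $\varepsilon$-DP mechanisms stays bounded away from zero if $\theta<\theta_t$. It is at most $e^{-2n(\theta-\theta_t)^2}$ if $\theta>\theta_t$.*

Corollary 3.4 does not say how likely success is below $\theta_t$. Our last theorem answers this for near-total recovery. Let $P(n,\varepsilon,p,H)$ be the supremum of

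$$
\Pr[\text{fewer than } ne^{-H}\text{ targets remain live}]
$$

over product priors, predicates, interactive $\varepsilon$-DP mechanisms, and adversaries with baseline $p$.

**Theorem 3.5.** *Let $2\le H\le\ln n$, and let $\lambda$ be as in (1). With absolute implied constants,*

$$
e^{-H^2/\lambda}-O\Big(p+\frac{\ln H}{H}\Big)\ \le\ P(n,\varepsilon,p,H)\ \le\ e^{-H^2/\lambda}+O\Big(\frac{\ln H}{H}\Big).
$$

*In particular, taking $H=\ln n$, the worst-case probability of cracking every target is $\exp(-(\ln n)^2/\lambda)+o(1)$ as $n\to\infty$ and $p\to0$.*

To interpret this, take $p$ small, $\lambda$ large and $n$ much larger, and ask what fraction of targets is guaranteed to survive with a fixed confidence $1-\eta$. After a one-shot release, the answer is about $1/(1+\lambda)$. With an interactive mechanism, it is only

$$
\exp\Big(-(1+o(1))\sqrt{\lambda\ln(1/\eta)}\Big).
$$

## 4 Cracking Numerical Passwords

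The separation is visible at moderate sizes. Swanberg et al. calculate that $\varepsilon=17.8$ keeps the advantage of one guess at a uniform 9-digit secret near $0.05$. We keep that value and allow $k$ login attempts on each of $n=10^6$ accounts.

| $k$ | $\beta(k/10^9)$ | Event | Any one-shot mechanism | Algorithm 2 | $s$ |
|---|---|---|---|---|---|
| $200$ | $0.915$ | $L\ge0.95n$ | $\le10^{-1000}$ | $\ge0.28$ | $1.55\cdot10^7$ |
| $10^3$ | $0.982$ | $L\ge0.997n$ | $\le10^{-200}$ | $\ge0.46$ | $6\cdot10^6$ |
| $10^4$ | $0.998$ | $L=n$ | $\le10^{-800}$ | $\ge0.52$ | $1.8\cdot10^6$ |

*Table 2: Probabilities from Theorems 3.1 and 3.2. The first two rows use Hoeffding's inequality for the upper bounds and Chebyshev's for the lower bounds. The last row uses $\beta^n$ and a union bound.*

With this many attempts, most accounts are at risk in either model. What changes is the guarantee that some remain safe. In addition, an auditor who applied the binomial test to these outcomes would reject a correct privacy claim with overwhelming confidence.

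## 5 Conclusion

The pure DP multi-target bound of [1] tolerates feedback, and it tolerates interaction, but it does not tolerate both. With both, and with a small baseline, the value of $e^\varepsilon p$ needed for total recovery falls from order $n$ to order $(\ln n)^2$.

**Limitations and Future Work.** Our upper bounds assume pure DP, independent secrets, and a separate guess limit for each target. We do not prove versions for approximate DP or for a guess budget shared across targets. Algorithm 2 is designed to be a worst case, and its privacy proof does not use composition. Whether the binomial bound holds for adaptive compositions of $\varepsilon_j$-DP steps with $\sum_j\varepsilon_j\le\varepsilon$ remains open.

**Broader Impacts.** Theorem 3.1 supports using the bounds of [1] for pure DP releases even when secrets can be verified. For query systems, the privacy parameter alone supports only the weaker guarantees of Section 3.4.

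## References

[1] M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

[2] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[3] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199.

[4] X. Che, D. Xu, S. Yuan. Memorization is not extraction: tight differential-privacy bounds and audit blind spots. arXiv:2608.27782.

[5] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[6] S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC, 2021.

[7] G. Kalai. Algebraic shifting. Advanced Studies in Pure Mathematics 33, 2002.

[8] R. Anstee, L. Rónyai, A. Sali. Shattering news. Graphs and Combinatorics, 2002.

[9] B. Felszeghy, B. Ráth, L. Rónyai. The lex game and some applications. Journal of Symbolic Computation, 2006.

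[10] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[11] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Transactions on Information Theory, 2018.

[12] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. FOCS, 1994.

[13] R. Shaltiel. Towards proving strong direct product theorems. Computational Complexity, 2003.

[14] A. Drucker. Improved direct product theorems for randomized query complexity. arXiv:1005.0644.

[15] M. Christiansen, K. Duffy, F. du Pin Calmon, M. Médard. Multi-user guesswork and brute force security. arXiv:1405.5024.

[16] M. Bellare, T. Ristenpart, S. Tessaro. Multi-instance security and its application to password-based cryptography. CRYPTO, 2012.

[17] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. arXiv:1904.03564.

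[18] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

## A One-Shot Proofs

### A.1 Reduction to uniform secrets

**Lemma A.1.** *To prove the upper bounds stated in terms of baselines, we may assume that:*

- *the adversary is deterministic;*
- *every secret is uniform on $m$ values, with $m$ as large as we wish;*
- *each guess is a single value not yet tried on that target;*
- *target $i$ receives at most $k_i=\lfloor p_im\rfloor$ guesses.*

*Proof.* Fix the adversary's coins. Event probabilities are continuous in the priors, and a small change in the priors changes the baselines only slightly. Our bounds are continuous in the baselines. We may therefore assume that all prior probabilities are multiples of $1/m$, where $m$ can be replaced by any multiple of itself.

Split each value $x_i$ into $m\mathcal D_i(x_i)$ equally likely copies. The mechanism ignores which copy it holds, so it remains $\varepsilon$-DP. Replace each guess by guesses of the untried copies of all values it accepts, stopping at a hit. This reveals the original feedback bit, preserves $L$, and uses at most $p_im$ guesses on target $i$. ∎

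### A.2 Moving the likelihood to monomials

Let $\Omega=\{0,\dots,m-1\}^n$. We use $\Omega$ both for datasets, viewed as points of $\mathbb R^n$, and for exponent vectors $d$ of monomials $y^d=\prod_i y_i^{d_i}$. By interpolation, these monomials span all real functions on $\Omega$.

Put $\nu(d)=|\{i:d_i<k_i\}|$. Order the exponent vectors by decreasing $\nu$, breaking ties lexicographically, and write $\prec$ for this order. It has two properties:

- **(O1)** Every set $\{d:\nu(d)\ge v\}$ is an initial segment.
- **(O2)** If two vectors have the same $i$th coordinate, changing that coordinate to another common value preserves their order.

For $U\subseteq\Omega$, let $\mathrm{Std}(U)$ be the set of $d\in\Omega$ such that $y^d|_U$ is not a linear combination of the functions $y^b|_U$ with $b\prec d$. These monomials form the greedy basis of $\mathbb R^U$, so

$$
|\mathrm{Std}(U)|=|U|. \tag{3}
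$$

**Lemma A.2.** *Suppose $V\subseteq\Omega$ contains $U$ and every point adjacent to a point of $U$. If $d\in\mathrm{Std}(U)$ and $d'$ is adjacent to $d$, then $d'\in\mathrm{Std}(V)$.*

*Proof.* Let $d,d'$ differ in coordinate $i$, and suppose $d'\notin\mathrm{Std}(V)$. Then some polynomial $Q=y^{d'}+\sum_{b\prec d'}a_by^b$ vanishes on $V$. Write

$$
Q=\sum_{j=0}^{m-1}y_i^j\,Q_j(y_{-i}).
$$

For $x\in U$, all $m$ points that agree with $x$ outside coordinate $i$ lie in $V$. Thus $Q(\cdot,x_{-i})$ has $m$ roots and degree below $m$, so $Q_j(x_{-i})=0$ for every $j$.

It follows that $y_i^{d_i}Q_{d'_i}$ vanishes on $U$. This polynomial contains $y^d$ with coefficient 1, and by (O2) all its other monomials precede $y^d$. This contradicts $d\in\mathrm{Std}(U)$. ∎

**Lemma A.3.** *Fix a deterministic guessing strategy as in Lemma A.1 that makes no mechanism queries. Let $L(x)$ be the number of targets it cracks on $x$. For all $U\subseteq\Omega$ and all $v$,*

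$$
|\{x\in U:L(x)\ge v\}|\le|\{d\in\mathrm{Std}(U):\nu(d)\ge v\}|.
$$

*Proof.* Extend the strategy so that, after it stops, it guesses untried values until every secret has been hit. We still use $L$ for the original count. Define

$$
P_x(y)=\prod_{(i,z)}(y_i-z),
$$

where the product runs over the failed guesses in the extended run on $x$. This polynomial has degree below $m$ in each variable. If the original strategy cracks $i$, its degree in $y_i$ is below $k_i$. Hence every monomial $y^d$ of $P_x$ has $\nu(d)\ge L(x)$.

The replies in an extended run determine the dataset. Order the datasets lexicographically by their reply strings, with "yes" before "no". Suppose $x'$ precedes $x$. At their first differing reply, both runs make the same guess $(i,z)$, and $x'_i=z\ne x_i$. Hence $P_x(x')=0$. Also $P_x(x)\ne0$.

The matrix $(P_x(x'))$, with both indices in $\{x\in U:L(x)\ge v\}$, is therefore triangular with nonzero diagonal. So the corresponding functions $P_x|_U$ are linearly independent. They lie in the span of $\{y^d|_U:\nu(d)\ge v\}$, and by (O1) the dimension of this span is the right-hand side of the claim. ∎

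### A.3 Proof of Theorem 3.1

Apply Lemma A.1 and fix the output $a$. The posterior of $X$ is proportional to the $t$-smooth function $g(x)=\Pr[\mathcal M(x)=a]$. Set

$$
U_u=\{x:g(x)>u\},\qquad \tilde g(d)=\int_0^\infty\mathbb I\{d\in\mathrm{Std}(U_u)\}\,du .
$$

Integrating (3) and Lemma A.3 over $u$ gives

$$
\sum_d\tilde g(d)=\sum_xg(x),\qquad \sum_{\nu(d)\ge v}\tilde g(d)\ge\sum_{L(x)\ge v}g(x). \tag{4}
$$

The set $U_{u/t}$ contains $U_u$ and all its neighbors. For adjacent $d,d'$, Lemma A.2 therefore gives

$$
\tilde g(d)\le\int_0^\infty\mathbb I\{d'\in\mathrm{Std}(U_{u/t})\}\,du=t\,\tilde g(d').
$$

So $\tilde g$ is $t$-smooth.

Draw $D\in\Omega$ with probability proportional to $\tilde g$. By (4), $\Pr[L\ge v\mid a]\le\Pr[\nu(D)\ge v]$.

We finish with the argument of [1, 2]. Given all other coordinates, the odds of $D_i<k_i$ are at most $tk_i/(m-k_i)$. Averaging over the later coordinates gives

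$$
\Pr[D_i<k_i\mid D_1,\dots,D_{i-1}]\le\beta(k_i/m)\le\beta(p_i).
$$

Sampling the coordinates in order, we can couple $D$ with independent $S_i\sim\mathrm{Bernoulli}(\beta(p_i))$ so that $\mathbb I\{D_i<k_i\}\le S_i$ for all $i$. ∎

## B Interactive Lower Bound Proofs

### B.1 Proof of Theorem 3.2

**Privacy.** In round $j$, each $i\in I_j$ has $m_j=m-j+1$ possible hints. The normalizing constant in Step 3 is $m_j$ if $x_i\in T_i$, and $m_jf_j$ otherwise. The probability of continuing and releasing a given valid hint vector is therefore

$$
c_jf_j^{-N}\cdot\frac{\prod_{i\in I_j}s^{\mathbb I\{z_i=x_i\}}}{m_j^N(m_jf_j)^{|I_j|-N}}
=\frac{c_j}{(m_jf_j)^{|I_j|}}\prod_{i\in I_j}s^{\mathbb I\{z_i=x_i\}}.
$$

No value is hinted twice for the same target. So the likelihood of any transcript without $\bot$ is proportional, as a function of $x$, to

$$
s^{|\{i\in[n]\,:\,x_i\in T_i\}|}.
$$

This function is $s$-smooth, and hence $t$-smooth.

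Now consider a transcript ending with $\bot$ in round $j$. Its likelihood is proportional to $s^{N'}\varphi(N)$, where

$$
N'=|\{i\notin I_j:x_i\in T_i\}|,\qquad \varphi(N)=s^N(1-c_jf_j^{-N}).
$$

Replacing one record changes at most one of $N$ and $N'$, and by at most 1. Writing $y=c_jf_j^{-N}\in(0,c_j]$, we have

$$
\frac{\varphi(N+1)}{\varphi(N)}=s\,\frac{1-y/f_j}{1-y}.
$$

This ratio is increasing in $y$. It equals $s$ at $y=0$, and it equals $t$ at $y=c_j$ by the definition of $c_j$. It therefore lies in $[s,t]$, and the likelihood is $t$-smooth.

**Attack.** The adversary takes $I_j$ to be the set of live targets and checks every hint it receives. Then $N=0$ in every round, so the mechanism continues with probability $c_j$ regardless of the past. Since $1-1/f_j\le h_j$,

$$
\frac1{c_j}=1+\frac{s(1-1/f_j)}{t-s}\le\exp\Big(\frac{s\,h_j}{t-s}\Big).
$$

Thus the mechanism completes all $k$ rounds with probability at least $\exp(-\frac{s}{t-s}\sum_jh_j)$. Conditioned on this event, each live target is cracked in round $j$ independently with probability $h_j$. Hence $L\sim\mathrm{Bin}(n,\theta_s)$ on this event. ∎

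### B.2 The lower bound in Theorem 3.5

We may assume that $H$ exceeds a large constant and that $p\le1/4$, since otherwise the error term can be taken to exceed 1. We may also assume $\lambda\ge H^2/\ln H$, since otherwise $e^{-H^2/\lambda}\le1/H$.

Put $b=\ln\frac1{1-p}$, $H'=H+\ln H$ and $s=H'/b>1$. We have $tb\ge tp=(1-p)\lambda$ and $H'\le2H\le2\lambda(\ln H)/H$. Therefore

$$
tb-H'\ge\lambda\Big(1-p-\frac{2\ln H}{H}\Big)>0, \tag{5}
$$

and in particular $s<t$.

Use uniform secrets on $[m]$ with $k=\lfloor pm\rfloor$, and let $m\to\infty$. Then $\sum_jh_j\to sb=H'$. Since $1-\theta_s\le e^{-\sum_jh_j}$, Markov's inequality gives

$$
\Pr[\mathrm{Bin}(n,1-\theta_s)\ge ne^{-H}]\le e^{H-\sum_jh_j}\longrightarrow\frac1H.
$$

Theorem 3.2 now yields

$$
P(n,\varepsilon,p,H)\ge\Big(1-\frac1H\Big)\exp\Big(-\frac{H'^2}{tb-H'}\Big).
$$

By (5), $H'^2/(tb-H')\le(1+\xi)H^2/\lambda$ with $\xi=O(p+(\ln H)/H)$. The claim follows because $e^{-y}-e^{-(1+\xi)y}\le\xi ye^{-y}\le\xi$ for all $y\ge0$. ∎

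## C Interactive Upper Bound Proofs

We work in the setting of Lemma A.1. A *step* is one mechanism query or one guess. We add idle steps so that every run has the same length.

The adversary's view determines a transcript likelihood $g$ and a box $C=C_1\times\cdots\times C_n$. Here $C_i$ is the set of untried values if $i$ is live, and $C_i=\{X_i\}$ if $i$ is cracked. On dataset $x$, this view has probability $g(x)\mathbb I\{x\in C\}$. The posterior is therefore proportional to $g$ on $C$. We write $g(E)=\sum_{x\in E}g(x)$.

### C.1 Proofs of Theorem 3.3 and Corollary 3.4

**Part 1.** Condition on $X_{-i}=x_{-i}$. Consider an analyst that simulates the adversary, checks guesses on other targets using $x_{-i}$, and answers "no" to every guess on $i$. Let $U$ be the set of values guessed on $i$, so $|U|\le p_im$.

The simulation agrees with the real game until the first correct guess on $i$. Hence $i$ is cracked exactly when $X_i\in U$. The set $U$ is determined by the simulated transcript, whose likelihood is $t$-smooth. Given that transcript, the odds of $X_i\in U$ are at most $tp_i/(1-p_i)$.

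**Part 2.** Just before the $j$th guess on target $i$, we have $|C_i|=m-j+1$. The posterior probabilities of these values are within a factor $t$ of each other. So the guess succeeds with conditional probability at most $\eta_j=t/(m-j+t)$.

At any point in the game, let $\Psi$ be the probability that at least $v$ targets would end up cracked if every unused guess $j\le k_i$ on each live target $i$ succeeded independently with probability $\eta_j$. Mechanism queries leave $\Psi$ unchanged. Before a $j$th guess,

$$
\Psi=\eta_j\Psi_{\rm hit}+(1-\eta_j)\Psi_{\rm miss},\qquad \Psi_{\rm hit}\ge\Psi_{\rm miss}.
$$

Thus $\Psi$ is a supermartingale, and its final value is at least $\mathbb I\{L\ge v\}$. So $L$ is dominated by a sum of independent Bernoulli variables with means $1-\prod_{j\le k_i}(1-\eta_j)$. For uniform secrets and $k$ exact guesses, no splitting is needed and this mean is $\theta_t$. In general, Bernoulli's inequality gives

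$$
\prod_{j\le k_i}\frac1{1-\eta_j}=\prod_{j\le k_i}\Big(1+\frac t{m-j}\Big)\le\prod_{j\le k_i}\Big(1+\frac1{m-j}\Big)^t=\Big(\frac m{m-k_i}\Big)^t\le(1-p_i)^{-t}.
$$

This proves Theorem 3.3. ∎

**Corollary 3.4.** For $k\ge2$, the function

$$
s\mapsto\frac1{1-\theta_s}=\prod_{j\le k}\Big(1+\frac s{m-j}\Big)
$$

is strictly convex on $[0,\infty)$. It agrees with $1+sk/(m-k)$ at $s=0$ and $s=1$, so it is strictly larger at $s=t$. This says that $\theta_t>\beta(k/m)$.

If $\theta<\theta_t$, choose $s\in(1,t)$ with $\theta_s>\theta$, and apply Theorem 3.2 and the law of large numbers. If $\theta>\theta_t$, apply Theorem 3.3 and Hoeffding's inequality. ∎

### C.2 The upper bound in Theorem 3.5

The idea is that cracking almost every target forces a bounded submartingale to accumulate a large drift, which is unlikely.

Let $k=\lfloor pm\rfloor$ and $\Delta=t/(m-k)$, so that $k\Delta\le\lambda$. Take $m$ large enough that $\Delta\le1/2$. For a live target $i$, define

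$$
r_i=\frac1\Delta\,\max_{z}\frac{g(\{z\}\times C_{-i})}{g(C)}.
$$

The maximum is over all $m$ values, *including those already ruled out*. Privacy continues to constrain the likelihood at those values.

**Lemma C.1.** *For a live target $i$:*

1. *We have $r_i\le1$, and a guess on $i$ succeeds with conditional probability $h\le\Delta r_i\le1/2$.*
2. *If that guess fails, $r_i$ becomes $r_i/(1-h)$.*
3. *At any step other than a guess on $i$, the conditional expectation of the new $r_i$ is at least its current value.*

*Proof.* Smoothness gives $|C_i|\,g(\{z\}\times C_{-i})\le t\,g(C)$, and $|C_i|\ge m-k$. Hence $r_i\le1$. The success probability of a guess is one of the ratios in the maximum, which proves (1).

A failed guess on $i$ leaves every numerator unchanged and multiplies the denominator by $1-h$. This proves (2).

For (3), let outcome $o$ of the step lead to $(g^o,C^o)$. Its probability is $g^o(C^o)/g(C)$. A mechanism query splits $g$ as $\sum_og^o$, while a guess on another target partitions $C_{-i}$. In either case,

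$$
\sum_og^o(\{z\}\times C^o_{-i})=g(\{z\}\times C_{-i}).
$$

An outcome of probability zero has $g^o\equiv0$ or $C^o_{-i}=\emptyset$, so it contributes nothing to this sum. Each ratio in the definition of $r_i$ is thus preserved in expectation, and (3) follows by convexity of the maximum. ∎

Fix $\gamma\in(0,1/5)$ with $W=\gamma^3e^H>1$, and put $\alpha=(\ln W)^2/\lambda$. Since $H\le\ln n$, we have $W\le\gamma^3n$. Let $E$ be the event that fewer than $ne^{-H}$ targets remain live. We will show that

$$
\Pr[E]\le e^{-(1-5\gamma)\alpha}+6\gamma. \tag{6}
$$

**Step 1: Weights.** Give each target a weight $w_i$, initially 1. Call a target *open* if it is live and $w_i<W$. When a guess on an open target has success probability $h$, set its weight to 0 on a hit and to $w_i/(1-h)$ on a miss. Weights change in no other way.

Each $w_i$ is a martingale in $[0,2W]$ with mean 1, so its variance is at most $2W$. Only one weight changes in each step. The martingale $S=\sum_iw_i$ therefore has expected sum of squared increments at most $2Wn$. By Doob's inequality,

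$$
\Pr[\,|S-n|\ge\gamma n\text{ at some step}\,]\le\frac{2W}{\gamma^2n}\le2\gamma. \tag{7}
$$

**Step 2: Success forces a large total charge.** Assign each guess on an open target the *charge*

$$
\kappa=\frac1\Delta\ln^2\frac1{1-h}.
$$

Let $B$ be the running sum of $w_i\kappa$ over these guesses, using the weight before the guess. Let $q_i$ be the smaller of $\alpha$ and the sum of the charges on target $i$. The increments of $B$ and $q_i$ are known before the outcome of the guess.

If $w_i\ge W$, then the numbers $\ln\frac1{1-h}$ for at most $k$ charged guesses on $i$ sum to at least $\ln W$. By Cauchy–Schwarz, their charges sum to at least $(\ln W)^2/(k\Delta)\ge\alpha$. Hence $q_i=\alpha$.

Let $Z$ be the running sum of $q_i^{\rm new}(w_i^{\rm new}-w_i^{\rm old})$ over the charged guesses. This is a martingale whose increments are at most $\alpha$ times those of $S$ in absolute value. Its final value satisfies $\mathbb E Z^2\le2Wn\alpha^2$, so

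$$
\Pr[Z\ge\gamma\alpha n]\le2\gamma. \tag{8}
$$

At each charged guess,

$$
w_i^{\rm new}q_i^{\rm new}-w_i^{\rm old}q_i^{\rm old}\le q_i^{\rm new}(w_i^{\rm new}-w_i^{\rm old})+w_i^{\rm old}\kappa .
$$

Summing gives $\sum_iw_iq_i\le Z+B$.

Let $G$ be the event that neither of the events in (7) and (8) occurs. On $E\cap G$, the final live targets have total weight at most $2Wne^{-H}=2\gamma^3n\le\gamma n$. Every target with $0<w_i<W$ is live, so the targets with $w_i\ge W$ have total weight at least $(1-2\gamma)n$. At the end of the game we therefore have

$$
B\ge(1-3\gamma)\alpha n\quad\text{and}\quad\sum_{i\text{ live}}w_i\le\gamma n\qquad\text{on }E\cap G. \tag{9}
$$

**Step 3: A large total charge is unlikely.** Let $M=\sum_{i\text{ live}}w_ir_i$, so that $0\le M\le S$. Using primes for values after a step, we claim that

$$
\mathbb E[M'\mid\text{view}]\ge M+(B'-B). \tag{10}
$$

By Lemma C.1(3), the term of any target not being guessed does not decrease in expectation. If the guessed target is not open, Lemma C.1(2) shows that its term is preserved in expectation. If it is open, the expected increase of its term is

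$$
(1-h)\frac{w_ir_i}{(1-h)^2}-w_ir_i=\frac{w_ir_ih}{1-h}\ge\frac{w_i}{\Delta}\cdot\frac{h^2}{1-h}\ge w_i\kappa .
$$

The first inequality is Lemma C.1(1). For the second, put $u=\ln\frac1{1-h}$ and note that $h^2/(1-h)=4\sinh^2(u/2)\ge u^2$. This proves (10).

Stop all processes the first time that $S\ge(1+\gamma)n$. One step increases $S$ by at most $W\le\gamma n$. The stopped process therefore satisfies $0\le M\le K$, where $K=(1+2\gamma)n$. By (10),

$$
\mathbb E[K-M'\mid\text{view}]\le(K-M)-(B'-B)\le(K-M)\,e^{-(B'-B)/K}.
$$

Since $B'$ is determined by the view before the step, the stopped process

$$
Y=(K-M)\,e^{B/K}
$$

is a nonnegative supermartingale. Its initial value is at most $K$.

On $E\cap G$ the process is never stopped, and (9) shows that its final value is at least

$$
n\exp\Big(\frac{1-3\gamma}{1+2\gamma}\,\alpha\Big)\ge n\,e^{(1-5\gamma)\alpha}.
$$

Markov's inequality gives $\Pr[E\cap G]\le(1+2\gamma)e^{-(1-5\gamma)\alpha}$. Together with $\Pr[G^c]\le4\gamma$, this proves (6).

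**Step 4: Choice of $\gamma$.** We may assume that $H$ exceeds a large constant. Take $\gamma=1/H$, so that $\ln W=H-3\ln H$. Then

$$
(1-5\gamma)\alpha\ge(1-\xi)\frac{H^2}\lambda,\qquad \xi=\frac{5+6\ln H}{H}\le\frac12.
$$

For $y\ge0$ we have $e^{-(1-\xi)y}-e^{-y}\le\xi ye^{-y/2}\le\xi$. Thus (6) gives

$$
\Pr[E]\le e^{-H^2/\lambda}+\frac{11+6\ln H}{H},
$$

which completes the proof of Theorem 3.5. ∎

## D Relation to Existing Attack Frameworks

### D.1 Multi-Target Bounds and One-Run Auditing

Steinke, Nasr and Jagielski [2] prove binomial domination for membership bits. Swanberg et al. [1] extend it to general product priors and success predicates, and our game is a direct extension of theirs.

The closest work with feedback is the adaptive one-run audit of Keinan, Shenfeld and Ligett [3], whose auditor may use the true values of bits it has already guessed. Each target there receives at most one guess, so conditioning one target at a time still applies. Correspondingly, $\theta_t=\beta(1/m)$ when $k=1$. Both the need for a new proof in Theorem 3.1 and the separation in Corollary 3.4 arise when the adversary can return to a target.

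### D.2 Adaptive Extraction

Che, Xu and Yuan [4] give tight bounds under add/remove $f$-DP for an adversary that adaptively prompts a released model and outputs a list of candidates for one secret. Their adaptivity is post-processing of a single release. Our adversary also receives information that depends directly on the secrets, and the effect we find requires multiple targets.

### D.3 Direct Product Theorems and Guesswork

Theorem 3.1 is a threshold direct product theorem for decision trees with a separate query limit on each instance. Shaltiel [13] studies such "fair" trees on independent inputs, and Drucker [14] analyzes them by martingales. The proof of Theorem 3.3(2) is in that style. Nisan, Rudich and Saks [12] allow advice limited in length, whereas our advice is limited by privacy. Attacks on many passwords without a DP mechanism are studied in [15, 16].

### D.4 Additional Related Work

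Replacing a set of points by a greedy basis of monomials is an established technique, found in algebraic shifting [7] and in work on shattering [8]. The lex game of Felszeghy, Ráth and Rónyai [9] relates such bases to guessing coordinates in a fixed order. We use an order adapted to the number of cracked targets, allow interleaved guesses, and apply the construction to the level sets of a likelihood.

The halting step of Algorithm 2 resembles propose-test-release [10], although our mechanism satisfies pure DP. Interactive mechanisms whose total privacy loss is far below the sum of their per-round losses are also known [17, 18]. Finally, concurrent composition theorems [6] do not apply to Algorithm 1, because the service that checks guesses is not differentially private.
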